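# A Tight Lower Bound for Model Residual Compression in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training can save bandwidth by broadcasting a compressed model residual instead of the model. DORE (Liu et al., 2019) does this with an unbiased operator of relative variance $C$. Its guarantee is $O((1+C)\kappa)$ iterations per digit of accuracy at condition number $\kappa$, and whether error compensation improves this was left open. In this paper, we determine the best rate of all algorithms with constant linear coefficients, which may use momentum and error compensation of any order. For $C\ge1$ and workers that update as in DORE, the answer is $\Theta(C\kappa^{2/3})$, although $\Theta(C\sqrt\kappa)$ is attainable on quadratics. A single piecewise quadratic example defeats every faster algorithm. If the workers reuse each message with total weight $\Lambda$, the answer is $\Theta(C\sqrt\kappa+C(\kappa/\Lambda)^{2/3})$. Without momentum, compensation can at best halve the leading constant of DORE. For $C\ge3$, a rule with the opposite of the usual sign achieves this.

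## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^nf_i,$$

where worker $i$ holds $f_i$ and the master holds a convex regularizer $R$. The function $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. In each iteration, gradient information travels to the master and model information travels back.

DORE (Liu et al., 2019) compresses both directions. Its master broadcasts a compressed change of the model, and each worker adds a multiple of this message to its own copy. The error decays like $\rho^k$. With exact worker messages, the convergent factor $(1-\rho)^{-1}$ is about $(1+C)\kappa/4$. The master also feeds its last compression error into the next message. In their Remark 2, Liu et al. observe that their bound is best when this compensation is switched off, and they leave the gap with practice open.

The master knows every error it has made and has unlimited memory. One might therefore expect a suitable combination of compensation and momentum to reach the accelerated factor $(1+C)\sqrt\kappa$. We show that no combination with constant coefficients does. Our contributions are as follows.

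- We prove a lower bound of order $C\kappa^{2/3}$ for $C\ge1$. For every fixed $C>0$ the exponent is still $2/3$. The bound also covers momentum on the workers, where a total weight of order $\kappa^{1/4}$ is necessary and sufficient for full acceleration.
- We match the bound, up to an absolute constant, with a momentum variant of DORE. Its analysis allows a regularizer, stochastic gradients and compressed worker messages.
- We settle the worst-case effect of compensation. The rule used in DORE makes the leading constant worse. For $C\ge3$, the best linear rule improves it by exactly a factor of two.

## 2 Background

**Bidirectional compression.** DORE combines the gradient differences of DIANA (Mishchenko et al., 2019) with a compressed broadcast, which also appears in DoubleSqueeze (Tang et al., 2019) and Artemis (Philippenko and Dieuleveut, 2020). EF21-P (Gruntkowska et al., 2023) makes the costs of the two directions additive, but its guarantee is still at least of order $(1+C)\kappa$.

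**Acceleration and lower bounds.** He et al. (2023) prove a lower bound of order $(1+C)\sqrt\kappa$ under unbiased compression. They nearly attain it by spending many rounds on each vector. Theorem 1 of Vaswani et al. (2019) gives the factor $(1+C)\sqrt\kappa$ when momentum is applied after the gradient is compressed, which here means on the workers. Tyurin and Richtárik (2023) report that they could not accelerate EF21-P with DIANA, but do not prove an obstruction. Their method 2Direction keeps extra sequences on the workers and occasionally broadcasts uncompressed vectors. BiCoLoR (Condat et al., 2026) relies on local training.

**Error compensation.** Berg Thomsen et al. (2025, 2026) give tight analyses of two specific rules, EF and EF21, under contractive compression. With one worker, both are slower than compressed gradient descent. We optimize over all linear rules under unbiased compression and find a strict gain.

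**Relation to this work.** The closest lower bound is that of He et al. We raise its exponent from $1/2$ to $2/3$ for a class that contains DORE, DoubleSqueeze, Artemis and EF21-P, with any momentum on the master. Part of our Lemma 2 is the gain margin argument of Tannenbaum (1980), which Ugrinovskii et al. (2023) and Wu et al. (2024) applied to optimization. Piecewise quadratics were used against the heavy-ball method by Lessard et al. (2016). Our Lyapunov functions draw on that paper, on Nesterov's method and on Van Scoy et al. (2018). The main new step is identity (8), in which the compensation rule cancels.

## 3 Stationary Residual Compression

We use the same class of operators as Liu et al.

**Assumption 1.** A compression operator with constant $C$ satisfies $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le C\|x\|^2$. Every call uses independent randomness. The constant is $C$ for the master and $C_q$ for the workers.

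The lower bounds use the identity and three other operators.

- *Erasure:* $Q(x)=(1+C)x$ with probability $1/(1+C)$, and $Q(x)=0$ otherwise.
- *Pair perturbation:* with basis $e_0,\dots,e_{2D}$, let $Q(x)=x\pm\sqrt{C/2}\,\|x\|(e_{2J-1}-e_{2J})$. The sign is fair and $J$ is uniform on $\{1,\dots,D\}$.
- *Count sketch* (Charikar et al., 2002): for an integer $C$, partition the coordinates uniformly at random into buckets of size $1+C$ and draw fair signs $\varsigma_i$. Let $Q(x)_i=\varsigma_i\sum_j\varsigma_jx_j$, where $j$ ranges over the bucket of $i$. One number is sent per bucket.

For the lower bounds, let $R=0$ and give the master exact gradients. Write $x^k$ for the shared model, $q^k$ for the master's message, $\hat q^k=Q(q^k)$ for its compression and $\xi^k=\hat q^k-q^k$ for the error. A **stationary algorithm** is a recursion

$$q^k=-\sum_{j=0}^ka_j\nabla f(x^{k-j})+\sum_{j=1}^kb_j\xi^{k-j},\qquad x^{k+1}=x^k+\sum_{j=0}^kc_j\hat q^{k-j}.\tag{1}$$

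Here $a_j$ and $b_j$ are arbitrary real numbers, $c_0=1$ and $c_j\ge0$. All coefficients may depend on $\mu$, $L$ and $C$. The sequence $a$ describes the master's momentum, and $b$ describes its error compensation. We call $\sum_jc_j$ the **worker gain**.

### 3.1 The Proposed DORE-M

Algorithm 1 replaces the error compensation of DORE by a momentum $m^k$ on the master. The vector $w^k$ gives worker gain $\Lambda$. When $\Lambda=1$ it stays zero, and the workers are exactly those of DORE.

> **Algorithm 1: DORE-M.** Choose $\alpha,\beta,\gamma,\theta,\lambda,\Lambda$ and $x^0$. Set $h_i^0=m^0=w^0=0$. For $k=0,1,\dots$:
>
> **Each worker $i$**
> 1. Sample a gradient $g_i^k$ at $x^k$ and send $\hat\Delta_i^k=Q_i(g_i^k-h_i^k)$.
> 2. Set $h_i^{k+1}=h_i^k+\alpha\hat\Delta_i^k$.
>
> **The master** (which tracks the average of the $h_i^k$)
>
> 3. Set $\hat g^k=\frac1n\sum_i(h_i^k+\hat\Delta_i^k)$ and $r^k=\operatorname{prox}_{\gamma R}(x^k-\gamma\hat g^k)-x^k$.
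> 4. Broadcast $\hat q^k=Q(q^k)$, where $q^k=r^k+m^k-w^k$.
> 5. Set $m^{k+1}=(1-\theta)m^k+\lambda r^k$.
>
> **All nodes**
>
> 6. Set $x^{k+1}=x^k+\beta(\hat q^k+w^k)$ and $w^{k+1}=(1-\beta/\Lambda)w^k+\beta(1-1/\Lambda)\hat q^k$.

### 3.2 Discussion

**Algorithms covered.** A step size $\beta\ne0$ on the workers can be absorbed into $q^k$, since $\beta Q(\cdot/\beta)$ has the same constant as $Q$. DORE is then the case $a_0=\beta\gamma$, $b_1=-\eta$ with worker gain one, where $\eta$ is its compensation weight. By substitution, (1) includes every master whose message is a time-invariant linear function of the gradients, its earlier messages and their compressions. One example is EF21-P with the operator $Q/(1+C)$. Another is Algorithm 1 with $R=0$ and exact worker messages.

**The hard example.** Write $[s]_\pm=\max(\pm s,0)$ and let

$$f(x)=\sum_i\Big(\frac L2[x_i]_+^2+\frac\mu2[x_i]_-^2\Big).\tag{2}$$

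Informally, a positive error produces a gradient $\kappa$ times larger than a negative error does, so errors of mean zero push the model in one direction. Momentum turns the push into a long drift. The drift must be broadcast, and broadcasting it creates new errors.

## 4 Convergence Analysis

We work under the following assumptions.

**Assumption 2.** Given the past, the $g_i^k$ are independent, with mean $\nabla f_i(x^k)$ and variance at most $\sigma_i^2$. Let $\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Assumption 3.** Each $\nabla f_i$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex with $\mu>0$. The regularizer $R$ is closed, convex and finite at $x^0$.

A stationary algorithm has **rate** $\rho\in(0,1)$ if there is a finite $M$ such that

$$\mathbb E\|x^k-x^*\|^2\le M\rho^k\|x^0-x^*\|^2$$

for all $k$, $d$, $x^0$ and all admissible $f$ and $Q$. No bound on $M$ is imposed. It has rate $\rho$ *on quadratics* if this holds for quadratic $f$.

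### 4.1 The strongly convex case

For $1\le\Lambda<\infty$, define

$$\Gamma=\max\Big\{(1+C)\sqrt\kappa,\ \Big(\frac{C(1+C)^2\kappa^2}{\Lambda^2}\Big)^{1/3}\Big\}.$$

**Theorem 1.** *Every stationary algorithm with worker gain at most $\Lambda$ and rate $\rho$ satisfies $(1-\rho)^{-1}\ge\Gamma/114$.*

*More precisely, suppose such an algorithm has rate $\rho$ on quadratics with $(1-\rho)^{-1}<\Gamma/114$, and run it on (2) from $x^0=e_0$. Then there is $\vartheta>1$ such that, for infinitely many $k$:*

1. *With pair perturbation and $d=1+2(k+1)^2$, we have $\|x^{k+1}-x^*\|^2\ge\vartheta^k$ with probability at least $1/2$.*
2. *If $C$ is an integer, then with count sketch in a large enough dimension, $\mathbb E\|x^{k+1}-x^*\|^2\ge\vartheta^k/2$.*

For the upper bound, set

$$\chi=\sqrt{\frac{C_q(1+C_q)(1+C_q+C)}n},\qquad\bar C=C+\chi,\qquad G=\max\Big\{\sqrt\kappa,\Big(\frac{(C\Lambda^{-2}+\chi)\kappa^2}{1+\bar C}\Big)^{1/3}\Big\}.$$

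**Theorem 2.** *Under Assumptions 1–3, run Algorithm 1 with $1\le\Lambda\le\kappa^{1/4}$ and*

$$\alpha=\frac1{1+C_q},\quad\beta=\frac1{80(1+\bar C)},\quad\gamma=\frac1{2L},\quad\theta=\frac\beta{12G},\quad\lambda=\frac{\beta\kappa}{12G^2}.$$

*Then*

$$\mathbb E\|x^k-x^*\|^2\le\rho^kM_0+\frac{1296\,\lambda(1+C_q)\sigma^2}{(1-\rho)n\mu L},$$

*where $(1-\rho)^{-1}=\max\{3840(1+\bar C)G,\ 4(1+C_q)\}$ and*

$$M_0=2\|x^0-x^*\|^2+\frac{144}\mu\big(F(x^0)-F(x^*)\big)+\frac{1152\,\lambda C_q(1+C_q)}{n^2\mu L}\sum_i\|\nabla f_i(x^0)\|^2.$$

When $C_q=0$ we have $(1+\bar C)G=\Gamma$. Moreover, $\Gamma$ does not change once $\Lambda\ge\kappa^{1/4}$. The two theorems therefore match.

**Corollary 1.** *For all $C\ge0$, $\kappa\ge1$ and $\Lambda\ge1$, the best convergent factor of a stationary algorithm with worker gain at most $\Lambda$ lies between $\Gamma/114$ and $3840\,\Gamma$.*

**Remark 1.** Suppose both directions have the same constant, with $1\le C=C_q\le n$, and take $\Lambda=1$. Then $\chi=O(C)$. Theorem 2 improves the factor $\Theta(C\kappa)$ in Corollary 1 of Liu et al. to $O(C\kappa^{2/3})$ by changing only the master. The bound on the noise term grows by the same factor $\kappa^{1/3}$ that the rate gains. We have not optimized the absolute constants.

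**Remark 2.** Stationarity is needed in Theorem 1, as the multi-round compression of He et al. (2023) shows. Let $\epsilon=C/(1+C)$. To send $q$ in $j$ rounds, start from $d_0=q/(1-\epsilon^j)$, broadcast $Q(d_i/(1+C))$, and subtract it from $d_i$ to get $d_{i+1}$. Then $\mathbb Ed_j=\epsilon^jd_0$ and $\mathbb E\|d_j\|^2\le\epsilon^j\|d_0\|^2$. The sum of the broadcasts is thus unbiased for $q$, with constant $\epsilon^j/(1-\epsilon^j)$. Taking $j=\lceil(1+C)\log(2\sqrt\kappa)\rceil$ and applying Theorem 2 with $C_q=0$ gives a periodic master with factor $O((1+C)\sqrt\kappa\log(2\kappa))$.

### 4.2 The quadratic case

No quadratic example can prove Theorem 1, because the master alone accelerates quadratics at every compression level.

**Theorem 3.** *Let $f$ be quadratic, $R=0$ and $C_q=\sigma=0$. Run Algorithm 1 with $\Lambda=1$, $\gamma=1/(2L)$, $\beta=1/(1+2C)$, $\theta=\beta/(2\sqrt\kappa)$ and $\lambda=\beta-\theta$. Then*

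$$\mathbb E\|x^k-x^*\|^2\le2\Big(1-\frac1{2(1+2C)\sqrt\kappa}\Big)^k\|x^0-x^*\|^2.$$

### 4.3 The case without momentum

**Theorem 4.** *Consider stationary algorithms with worker gain one and $a_j=0$ for $j\ge1$.*

1. *If DORE has rate $\rho$ with some $\eta\ge0$, then $C\eta^2<1$ and*
$$(1-\rho)^{-1}\ge\frac{(1+C+2C\eta)\kappa}{4(1-C\eta^2)}.$$
2. *For every compensation sequence $b$, any rate $\rho$ satisfies*
$$(1-\rho)^{-1}\ge\frac{(\kappa+1)^2+C(\kappa-1)^2}{8(\kappa+1)}.$$
3. *Let $C\ge3$, $\delta\in(0,1)$ and $s=4(1-\delta)/(1+C)$. The choice $a_0=(1-\delta)s/L$ and $b_j=\frac s2(1-\frac s2)^{j-1}$ has a rate with*
$$(1-\rho)^{-1}\le\frac{1+\delta}{(1-\delta)^2}\cdot\frac{(1+C)\kappa}8+O_{C,\delta}(1).$$

**Remark 3.** With $\eta=0$ and $C_q=0$, Corollary 1 of Liu et al. gives the factor $\max\{2,(1+C)(\kappa+1)^2/(4\kappa)\}$. Part 1 shows that its leading constant is exact and that, for $C>0$, every $\eta>0$ makes it worse. Their preference for $\eta=0$ is thus a property of the algorithm and not of their proof. Parts 2 and 3 show that the best compensation gains exactly a factor of two when $C\ge3$. That rule has $b_j>0$, so it reinforces past errors, whereas DORE has $b_1=-\eta\le0$.

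| Master | Worker gain | Objectives | Best convergent factor |
|---|---|---|---|
| DORE, $\eta\ge0$ | 1 | strongly convex | $(1+o(1))(1+C)\kappa/4$ |
| Any linear compensation | 1 | strongly convex | $(1+o(1))(1+C)\kappa/8$ |
| Any stationary rule | 1 | strongly convex | $\Theta(C\kappa^{2/3})$ |
| Any stationary rule | $\le\Lambda$ | strongly convex | $\Theta(C\sqrt\kappa+C(\kappa/\Lambda)^{2/3})$ |
| Any stationary rule | 1 | quadratic | $\Theta(C\sqrt\kappa)$ |

*Table 1: Matching upper and lower bounds for $C\ge3$, with $o(1)$ taken as $\kappa\to\infty$.*

## 5 Conclusion

We determined how far the strongly convex rate of DORE can be improved with constant linear coefficients. Error compensation gains at most a factor of two, momentum on the master gains a factor of order $\kappa^{1/3}$, and the remaining $\kappa^{1/6}$ requires momentum on the workers. These bounds are worst-case over Assumption 1 and over the dimension. We leave open whether random sparsification or $p$-norm quantization admits better rates, and what the best constant in Theorem 4 is for $C<3$.

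## A Supplementary materials

Throughout, $T=(1-\rho)^{-1}$.

### A.1 Proof of Theorem 1

The proof rests on two lemmas. Let $\psi(s)=\frac{\ell_+}2[s]_+^2+\frac{\ell_-}2[s]_-^2$ with $\ell_\pm\in[\mu,L]$. Run (1) in one dimension on $\psi$ from $x_0=0$, with prescribed errors $\xi_0=\pm1$ and $\xi_k=0$ for $k\ge1$. We call the two resulting sequences $(x_k^\pm,q_k^\pm)$ the *responses*. They satisfy $q_0^\pm=0$ and $x_1^\pm=\pm1$. Put

$$\pi_k=\tfrac12\big((q_k^+)^2+(q_k^-)^2\big).$$

**Lemma 1.** *If $a\not\equiv0$ and $C\sum_{k\ge1}\pi_k>1$, then conclusions 1 and 2 of Theorem 1 hold for $f(x)=\sum_i\psi(x_i)$ and $x^0=e_0$.*

*Proof.* The coordinates interact only through the errors. A coordinate that starts at zero stays there until it receives an error. Suppose it receives exactly one error $\xi$, in round $j$. Since $\psi'$ is positively homogeneous, the coordinate then follows $|\xi|$ times the response with the sign of $\xi$, delayed by $j$ rounds.

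Let $s_k$ be the squared message in the error-free scalar run from $1$. If $a_j$ is the first nonzero coefficient, then $s_j>0$. Define

$$u_k=C\Big(s_k+\sum_{j<k}\pi_{k-j}u_j\Big).\tag{3}$$

Choose $t\in(0,1)$ with $C\sum\pi_kt^k>1$. The sum $U=\sum u_kt^k$ is positive and satisfies $U\ge(C\sum\pi_kt^k)U$, so $U=\infty$. Hence $u_k\ge\vartheta^k$ infinitely often, with $\vartheta=t^{-1/2}$.

For pair perturbation with $D=(k+1)^2$, the pairs chosen in rounds $0,\dots,k$ are distinct with probability at least $1/2$. On this event each chosen pair carries one response of each sign, and coordinate $0$ receives no error. Thus $\|\xi^j\|^2=C\|q^j\|^2$ obeys (3) for $j\le k$. The pair chosen last gives $\|x^{k+1}\|^2\ge u_k$.

For count sketch, let $I_0=\{0\}$, and let $I_{j+1}$ be the union of the buckets of round $j$ that meet $I_j$. Then $q^j$ is supported in $I_j$, and $|I_j|\le(1+C)^j$. If $d$ is large, then with probability at least $1/2$ no bucket of any round $j\le k$ contains two elements of $I_j$. This event depends only on the partitions, so we condition on partitions for which it holds.

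In round $j$, the coordinates in $I_j$ receive no error. Each $i\in I_j$ gives $C$ new coordinates an error $\pm q_i^j$ with a fair sign. Hence the conditional expectation of $\|\xi^j\|^2$ obeys (3). Again $\|x^{k+1}\|^2\ge\|\xi^k\|^2$. ∎

Introduce the formal power series

$$A=\sum_{j\ge0}a_jt^j,\quad B=1+\sum_{j\ge1}b_jt^j,\quad c=\sum_{j\ge0}c_jt^j,\quad D_\ell=1-t+\ell\,t\,cA,\quad W=D_L/D_\mu.$$

**Lemma 2.** *Suppose the algorithm has rate $\rho$ on quadratics. Then $a\not\equiv0$ and $T\ge1+C$. The series $W$ converges for $|t|<\rho^{-1/2}$, is positive on $[-1,1]$, and satisfies*

$$\sqrt{\frac\kappa{W(t)}}\le\frac{1+\sqrt\rho}{1-\sqrt\rho}\cdot\frac{1-t\sqrt\rho}{1+t\sqrt\rho}\qquad(0\le t\le1),\tag{4}$$

$$\sqrt{C(1-t^2)}\,|W(t)-1|\le|t|\,(W(t)+1)\qquad(-1<t<1).\tag{5}$$

*Proof.* If $a\equiv0$, the uncompressed run never moves. Under erasure, $x^k=x^0$ with probability at least $(C/(1+C))^k$, so $\rho\ge C/(1+C)$. This proves the first two claims.

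The uncompressed run on $\ell x^2/2$ from $1$ has generating function $E_\ell=1/D_\ell$. For $\ell\in[\mu,L]$ it converges in the disc $|t|<\rho^{-1/2}$. Since $D_L=\kappa D_\mu-(\kappa-1)(1-t)$, we have

$$W=\kappa-(\kappa-1)(1-t)E_\mu.\tag{6}$$

So $W$ is analytic in this disc, with $W(0)=1$ and $W(1)=\kappa$.

For $s\in[0,1]$ and $\ell=(1-s)\mu+sL$, we have $(1-s+sW)E_\ell=E_\mu$. Suppose $W(t_0)\in(-\infty,0]$ at a point of the disc. Taking $s=1/(1-W(t_0))$ gives $E_\mu(t_0)=0$. Then (6) gives $W(t_0)=\kappa$, a contradiction.

Thus $\sqrt W$ maps the disc into the right half-plane and is positive at real points. The Schwarz–Pick lemma says that it does not increase hyperbolic distance. Applied to the points $t$ and $1$, this gives (4).

For (5), assume $C>0$. Take $\psi=\ell x^2/2$ and set $Z_\ell=1+\sum_{k\ge1}q_k^+t^k$ and $X=\sum_{j\ge0}x^+_{j+1}t^j$. Recursion (1) reads $Z_\ell=B-\ell tAX$ and $(1-t)X=cZ_\ell$. So $D_\ell Z_\ell=(1-t)B$, and therefore $WZ_L=Z_\mu$.

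Here $\sum_i\psi(x_i)$ is quadratic and $q^-=-q^+$, so Lemma 1 forces $C\sum(q_k^+)^2\le1$. By Cauchy–Schwarz, $|Z_\ell(t)-1|\le|t|/\sqrt{C(1-t^2)}$. Now (5) follows from $W-1=(Z_\mu-1)-W(Z_L-1)$. ∎

*Proof of Theorem 1.* Suppose the algorithm has rate $\rho$ on quadratics. At $t=\sqrt{C/(C+4)}$ we have $W(t)\le3$, by (5) if $C>0$ and by $W(0)=1$ otherwise. Then (4) and $T\ge1+C$ give

$$\sqrt{\kappa/3}\le4T(1-t^2\rho)\le4T\Big(\frac1T+\frac4{C+4}\Big)\le\frac{20T}{1+C}.$$

Hence

$$T\ge(1+C)\sqrt\kappa/35.\tag{7}$$

This settles $C=0$. Now let $C>0$ and take $\ell_+=L$, $\ell_-=\mu$. By Lemma 1 and (7), it suffices to show that $C\sum\pi_k\le1$ implies $114\,T\ge(C(1+C)^2\kappa^2/\Lambda^2)^{1/3}$.

Let $P^\pm=\sum_{j\ge0}[x^\pm_{j+1}]_+t^j$ and $N^\pm=\sum_{j\ge0}[x^\pm_{j+1}]_-t^j$. Recursion (1) gives

$$(1-t)(P^\pm-N^\pm)=c\big(\pm B-tA(LP^\pm-\mu N^\pm)\big),$$

that is, $D_LP^\pm-D_\mu N^\pm=\pm cB$. Adding the two equations removes $B$. With $P=P^++P^-$ and $N=N^++N^-$, we obtain

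$$WP=N.\tag{8}$$

We next bound the coefficients $P_j$ and $N_j$. Let $y_j^\pm=\pm1+q_1^\pm+\dots+q_j^\pm$, so that $x^\pm_{j+1}=\sum_{i\le j}c_iy^\pm_{j-i}$. By Cauchy–Schwarz and $C\sum\pi_k\le1$,

$$|y_j^+-1|+|y_j^-+1|\le2\sqrt{j/C}.$$

It follows that $0\le P_j,N_j\le\Lambda(1+2\sqrt{j/C})$, so both series converge for $|t|<1$. It also follows that $P_0=1$ and $P_j\ge1/2$ for $j\le C/16$.

Evaluate at $t=\sqrt\rho$ and put $S=1/(1-t)$, so that $C\le T\le S\le2T$. Inequality (4) gives $W(t)\ge\kappa/4$. For $j\le C/16$ we have $t^j\ge1-j/S\ge15/16$. Hence

$$P(t)\ge1+\tfrac{15}{32}\lfloor C/16\rfloor\ge(1+C)/35.$$

The weights $t^j/S$ form a probability distribution with mean at most $S$. Jensen's inequality gives

$$N(t)\le\Lambda S\big(1+2\sqrt{S/C}\big)\le3\Lambda S^{3/2}/\sqrt C.$$

Substituting into (8) yields $\sqrt C(1+C)\kappa\le420\,\Lambda(2T)^{3/2}$. Since $2\cdot420^{2/3}<114$, the proof is complete. ∎

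### A.2 Proof of Theorem 2

From now on we omit the index $k$, mark the next iterate by a superscript $+$, and let $\mathbb E$ be conditional on the past. Since $\sqrt\kappa\le G\le\kappa$, the parameters satisfy

$$\theta\le\lambda\le\frac\beta{12},\qquad\theta\le\frac\beta\Lambda,\qquad12\kappa\theta^2=\beta\lambda,\qquad\frac\theta{\lambda^2}\ge960\,(C\Lambda^{-2}+\chi).\tag{9}$$

Let $\zeta=\hat g-\nabla f(x)$ and $z=m-w$. Then $\mathbb E\zeta=0$, $q=r+z$ and $x^+=x+\beta(r+m+\xi)$. The error $\xi$ has mean zero given $r$, and

$$\mathbb E\|\xi\|^2\le2C(\mathbb E\|r\|^2+\|z\|^2).\tag{10}$$

**Step 1: the model.** Let $y=x+r$. We have $-r/\gamma-\hat g\in\partial R(y)$. Together with smoothness and strong convexity, this gives for every $s$ determined by the past

$$\gamma(F(y)-F(s))\le-\langle r+\gamma\zeta,\ r+x-s\rangle+\tfrac14\|r\|^2-\tfrac1{4\kappa}\|x-s\|^2.$$

Using $-\gamma\langle\zeta,r\rangle\le\frac14\|r\|^2+\gamma^2\|\zeta\|^2$, we obtain

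$$\gamma\,\mathbb E[F(y)-F(s)]\le\mathbb E\big[-\langle r,x-s\rangle-\tfrac12\|r\|^2+\gamma^2\|\zeta\|^2\big]-\tfrac1{4\kappa}\|x-s\|^2.\tag{11}$$

Put $\tau=2\lambda+\theta\le\beta/4$ and $p=\theta/(2\tau)$. Define $u^0=x^0$, $u^+=(1-\tau)u+\tau y$, and

$$\Phi=\frac\gamma\tau(F(u)-F(x^*)),\qquad e=x-u-\frac\beta{2\lambda}m,\qquad v=x-x^*+\frac\beta\theta m.$$

Direct substitution gives

$$e^+=(1-\tau)e+(\tfrac\beta2-\tau)r+\beta\xi,\qquad v^+=v+\beta(1+\tfrac\lambda\theta)r+\beta\xi,$$

$$(1-p)(x-u)+p(x-x^*)=(1-p)e+pv+\tfrac\beta{4\lambda}m.$$

Apply convexity of $F$, and then (11) at $s=u$ and $s=x^*$ with weights $1-p$ and $p$. This gives

$$\mathbb E\Phi^+\le(1-\tfrac\theta2)\Phi-\tfrac p{4\kappa}\|x-x^*\|^2+\mathbb E\Big[-\big\langle r,(1-p)e+pv+\tfrac\beta{4\lambda}m\big\rangle-\tfrac12\|r\|^2+\gamma^2\|\zeta\|^2\Big].$$

Let $\mathcal E=\Phi+A_e\|e\|^2+A_v\|v\|^2+A_m\|m\|^2$, where

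$$A_e=\frac{1-p}{(1-\tau)(\beta-2\tau)},\qquad A_v=\frac{p\theta}{2\beta(\lambda+\theta)},\qquad A_m=\frac\beta{8\lambda^2(1-\theta)}.$$

When the three squares in $\mathcal E^+$ are expanded, these weights cancel the inner product with $r$. Each square contributes at most $\frac\beta4\|r\|^2$. The coefficient of $\|\xi\|^2$ is $\beta^2(A_e+A_v)\le3\beta$.

We have $(\beta/\theta)^2A_v\le A_m$, and (9) gives $\theta A_v\le p/(2\kappa)$. Therefore

$$\tfrac\theta4A_v\|v\|^2\le\tfrac p{4\kappa}\|x-x^*\|^2+\tfrac\theta2A_m\|m\|^2.$$

Since $(1-\theta)^2+\theta/2\le1-\theta/4-\theta$, we conclude that

$$\mathbb E\mathcal E^+\le(1-\tfrac\theta4)\mathcal E-\frac{\beta\theta}{8\lambda^2}\|m\|^2+\mathbb E\big[-(\tfrac12-\beta)\|r\|^2+3\beta\|\xi\|^2+\gamma^2\|\zeta\|^2\big].\tag{12}$$

**Step 2: the gradient states.** Define $\bar x^0=x^0$ and $\bar x^+=\bar x+\alpha(x-\bar x)$. Let

$$H=\frac1{nL^2}\sum_i\|h_i-\nabla f_i(\bar x)\|^2,\qquad Y=\|x-\bar x\|^2,\qquad\Sigma=\frac{(1+C_q)\sigma^2}{nL^2}.$$

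For any $s$ determined by the past, expanding the square and using $\alpha(1+C_q)=1$ gives

$$\mathbb E\|h_i^+-s\|^2\le(1-\alpha)\|h_i-s\|^2+\alpha\,\mathbb E\|g_i-s\|^2,$$

as in Lemma 1 of Liu et al. Take $s=\nabla f_i(\bar x^+)$ and apply Young's inequality with parameter $\alpha/2$ to the first term. This gives

$$\mathbb EH^+\le(1-\tfrac\alpha2)H+3\alpha Y+\alpha\sigma^2/L^2.$$

From $x^+-\bar x^+=(1-\alpha)(x-\bar x)+\beta(r+m+\xi)$ we get

$$\mathbb EY^+\le(1-\alpha)Y+\beta^2\,\mathbb E\big[\|r+m\|^2/\alpha+\|\xi\|^2\big].$$

Independence of the workers gives $\gamma^2\mathbb E\|\zeta\|^2\le\frac{C_q}{2n}(H+Y)+\Sigma/4$. Set $J=\frac{2C_q}{n\alpha}(H+5Y)$. Combining the last three bounds with (10) yields

$$\mathbb E[J^++\gamma^2\|\zeta\|^2]\le(1-\tfrac\alpha4)J+20\beta^2\chi^2\big(\mathbb E\|r\|^2+\|m\|^2+\|z\|^2\big)+\tfrac94\Sigma.\tag{13}$$

**Step 3: the worker momentum.** With $\beta'=\beta-\beta/\Lambda$, the updates give

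$$z^+=(1-\beta)z+(\beta/\Lambda-\theta)m+(\lambda-\beta')r-\beta'\xi.$$

By convexity of the squared norm and (9),

$$\mathbb E\|z^+\|^2\le(1-\beta)\|z\|^2+2\beta\big(\Lambda^{-2}\|m\|^2+\mathbb E\|r\|^2\big)+\beta^2\mathbb E\|\xi\|^2.\tag{14}$$

**Step 4: the sum.** Let $V=\mathcal E+J+16\bar C\|z\|^2$. Add (12), (13) and $16\bar C$ times (14). The total coefficient of $\mathbb E\|\xi\|^2$ is at most $4\beta$, and $20\beta^2\chi^2\le\beta\chi$. After applying (10), the coefficients outside $\mathcal E$ and $J$ are bounded as follows:

- for $\mathbb E\|r\|^2$, by $-\frac12+\beta+40\beta\bar C\le0$;
- for $\|m\|^2$, by $33\beta(C\Lambda^{-2}+\chi)-\beta\theta/(8\lambda^2)\le0$, using (9);
- for $\|z\|^2$, by $16\bar C(1-\beta)+8\beta\bar C=16\bar C(1-\beta/2)$.

Hence $\mathbb EV^+\le\rho V+\frac94\Sigma$ with $\rho=1-\min(\theta,\alpha)/4$.

Finally, $\|x-x^*\|^2\le2\|v\|^2+2(\beta/\theta)^2\|m\|^2\le2V/A_v$, and

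$$A_v\ge\frac{\theta^2}{24\beta\lambda^2}=\frac1{288\kappa\lambda}.$$

Initially $e=m=z=0$ and $Y=0$, so $2V^0/A_v\le M_0$. Iterating the recursion for $V$ proves the theorem. ∎

### A.3 Proof of Theorem 3

Take $x^*=0$ and work in an eigenbasis of the Hessian. In one coordinate, $r=-hx$ with $h\in[\frac1{2\kappa},\frac12]$. Put $\delta=\theta+\beta h$. The vector $s=(x,q)^\top$ obeys

$$s^+=Ks+\beta\xi\begin{pmatrix}1\\-h\end{pmatrix},\qquad K=\begin{pmatrix}1&\beta\\-\beta h&1-\delta\end{pmatrix}.$$

Consider the quadratic form

$$V(s)=\frac{\det(Ks,s)}{\beta h}=x^2+\frac\delta{\beta h}xq+\frac{q^2}h.$$

It satisfies $V(Ks)=(\det K)V(s)$, where $\det K=1-\theta-\beta(1-\beta)h$. Also $V((1,-h)^\top)=1-\theta/\beta\le1$.

Both $\theta$ and $\beta h$ are at most $\beta\sqrt{h/2}$, so $\delta^2\le2\beta^2h$. Completing the square gives $V\ge\frac12\max(x^2,q^2/h)$. Therefore

$$\mathbb EV(s^+)\le(1-\theta)V(s)-\tfrac12\beta(1-\beta)q^2+\beta^2\mathbb E\xi^2.$$

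Sum over the coordinates. Since $\frac12\beta(1-\beta)=\beta^2C$, the last two terms have a nonpositive sum by Assumption 1. Initially $q=-hx$, so $V\le x^2$ in each coordinate. The theorem follows. ∎

### A.4 Proof of Theorem 4

In parts 1 and 2, the uncompressed runs give $(1-a_0\ell)^2\le\rho$ for $\ell\in[\mu,L]$. Hence $0<a_0L<2$ and $T\ge1/(2a_0\mu)$.

**Part 1.** Let $s=a_0L$ and $\psi=Lx^2/2$. The positive response has $q_1=-(s+\eta)$ and $x_2=1-s-\eta$, and it then follows gradient descent. Thus

$$\sum_k\pi_k=(s+\eta)^2+\frac s{2-s}(1-s-\eta)^2=\frac{s+2\eta(s+\eta)}{2-s}.$$

Lemma 1 forces $C\sum\pi_k\le1$, that is, $s(1+C+2C\eta)\le2(1-C\eta^2)$. Both claims follow, since $s>0$ and $T\ge\kappa/(2s)$.

**Part 2.** Here $D_\ell=1-(1-a_0\ell)t$. Let $\bar r=1-a_0(L+\mu)/2\in(-1,1)$. Inequality (5) becomes

$$a_0(L-\mu)\sqrt{C(1-t^2)}\le2(1-\bar rt)$$

for $t\ne0$, and it extends to $t=0$ by continuity. At $t=\bar r$ it gives $Ca_0^2(L-\mu)^2\le4(1-\bar r^2)$. Equivalently,

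$$a_0\le\frac{4(L+\mu)}{(L+\mu)^2+C(L-\mu)^2}.$$

The claim follows from $T\ge1/(2a_0\mu)$.

**Part 3.** Normalize $x^*=0$ and $f(0)=0$, and rescale $f$ so that $L=1-\delta$. Write $g=\nabla f(x)$. The algorithm is

$$q=-sg+\tfrac s2m,\qquad x^+=x+q+\xi,\qquad m^+=(1-\tfrac s2)m+\xi,\qquad m^0=0.$$

Set $y=x-g$, $u=x-m$ and $v=x+m$. Then

$$u^+=(1-s)u+sy,\qquad v^+=v-sg+2\xi.$$

Define $\phi(u)=\sup_z\{f(u+z)-\frac12\|z\|^2\}$, which is convex and nonnegative. Smoothness at $x$ gives, for any vector $m'$,

$$\phi(x-m')\le f(x)-\tfrac12\|m'\|^2+\tfrac1{2\delta}\|g-m'\|^2.\tag{15}$$

In particular, $\phi(y)\le f(x)-\frac12\|g\|^2$. Taking $z=g$ and using convexity of $f$ gives $\phi(u)\ge f(x)+\langle g,g-m\rangle-\frac12\|g\|^2$. Since $C\ge3$ we have $s\le1$, so convexity of $\phi$ yields

$$\phi(u^+)-\phi(u)\le s\langle g,m-g\rangle=\tfrac s4\|m\|^2-\tfrac1s\|q\|^2.$$

Because $s(1+C)<4$, we can choose $\omega$ with $\frac1{4-s}<\omega<\frac1{sC}$. Then $\Psi=\phi(u)+\omega\|m\|^2$ satisfies

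$$\mathbb E\Psi^+\le\Psi-\big(\tfrac1s-\omega C\big)\|q\|^2-\tfrac s4\big(\omega(4-s)-1\big)\|m\|^2.$$

Let $Y=\|g\|^2+\|m\|^2$, and let $K_1,\dots,K_4$ denote positive constants depending only on $C$ and $\delta$. Since $g=m/2-q/s$, the last display gives $\mathbb E\Psi^+\le\Psi-K_1Y$. Expanding $\|v^+\|^2$ gives

$$\mathbb E\|v^+\|^2\le\|v\|^2-2s\langle g,x\rangle+K_2Y.$$

For $V=\|v\|^2+K_3\Psi$ with $K_3=(K_2+1)/K_1$, it follows that

$$\mathbb EV^+\le V-2s\langle g,x\rangle-Y.$$

On the other hand, (15) and $\langle g,x\rangle\ge\max\{\mu\|x\|^2,f(x)\}$ give

$$V\le(1+\delta)\|x\|^2+K_3f(x)+K_4Y\le\Big(\frac{1+\delta}\mu+K_3\Big)\langle g,x\rangle+K_4Y.$$

Thus $\mathbb EV^+\le\rho V$ with $T=\max\{\frac1{2s}(\frac{1+\delta}\mu+K_3),\ K_4,\ 2\}$. We also have $\|x\|^2=O_{C,\delta}(V)$ and $V^0=O_{C,\delta}(\|x^0\|^2)$, so $\rho$ is a rate. Substituting $1/\mu=\kappa/(1-\delta)$ and the value of $s$ gives the stated bound. ∎
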